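# Exact Spectral Phase Retrieval in $\mathbb C^d$ Takes Order $d^{3/2}$ Hermitian Measurements

Claude

*Autonomous unpublished manuscript*

*Status: AI-written and not refereed. The proofs are complete apart from published results, which are stated where they are used.*

## Abstract

The spectral method estimates a signal $x\in\mathbb C^d$ from intensities $y_j=x^*A_jx$ by a leading eigenvector of $\sum_j y_jA_j$. We ask how many Hermitian matrices $A_j$ are needed for this estimate to be exact for every signal. Rank-one matrices are known to require at least $d^2$. We prove that without a rank restriction the answer is of order $d^{3/2}$, and is $(1+o(1))d^{3/2}$ along an infinite sequence of dimensions. The lower bound comes from a nonlinear Parseval normalization and a third-moment inequality. The asymptotically optimal families come from Suzuki–Tits ovoids.

Matrices of rank at most $r$ require $(d+1)(d/r-2)$ measurements. This order is attained when $r\geq2$ is a power of two and $d$ is a small fixed multiple of $r^k$, $k\geq2$. At the cost of a constant factor, exactness can be combined with dimension-free stability. For uniformly well-conditioned families, order $d^{3/2}$ is already necessary for worst-case error $d^{-1/3}$.

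## 1 Introduction

Let $A=(A_j)_{j=1}^m$ be a family of Hermitian $d\times d$ matrices, $d\geq2$. Its intensity map and spectral matrix are

$$\mathcal M_A(x)=(x^*A_1x,\dots,x^*A_mx),\qquad Y_A(x)=\sum_{j=1}^m(x^*A_jx)A_j .$$

The family *performs phase retrieval* if $\mathcal M_A(x)$ determines $x$ up to a unimodular scalar. We call it *spectrally exact* if, for every $x\neq0$, the eigenspace of the largest eigenvalue of $Y_A(x)$ is $\mathbb Cx$. Write $m_{\rm sp}(d)$ for the least size of a spectrally exact family. Positive weights in $Y_A$ can be absorbed into the $A_j$.

Our starting point is the ten-vector argument of [14]; see also Huang and Kim [13]. It obstructs phase retrieval in $\mathbb C^4$ by a normal vector field that exists because a measurement has rank one. This suggests asking how costly low rank can be. For injectivity alone the cost is at most logarithmic, since $4d-4$ generic vectors suffice [8] and arbitrary Hermitian families need $4d-O(\log d)$ members [12]. We show that for the spectral method the cost is a power of $d$.

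That method is the usual first step of nonconvex phase-retrieval algorithms [16, 7], where the measurements are random and the estimate is approximate. A rank-one family is spectrally exact precisely when it comes from a weighted projective 2-design. Such a design has at least $d^2$ members [17], and underlies the reconstruction formulas of Balan, Bodmann, Casazza and Edidin [4]. For weighted projections of higher rank, the corresponding norm identity defines the tight 2-fusion frames of Bachoc and Ehler [1]. In general it defines a quadratic map between spheres, and the topological bounds for such maps are linear in $d$ [20]. We know of no earlier superlinear lower bound or subquadratic upper bound for $m_{\rm sp}(d)$.

Our results are as follows.

**Theorem 1.1.** *For every $d\geq3$,*

$$(d+1)\left(\sqrt d-\tfrac32\right)\ \leq\ m_{\rm sp}(d)\ \leq\ 64\left(\sqrt d+10\right)^3 .$$

*The factor $64$ can be omitted when $d=s^2-10s$ and $s\geq32$ is an odd power of two. Hence $\liminf_{d\to\infty}m_{\rm sp}(d)/d^{3/2}=1$.*

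**Theorem 1.2.** *For $d\geq3$, a spectrally exact family of matrices of rank at most $r$ has at least $(d+1)(d/r-2)$ members.*

*Conversely, there is an absolute $c>0$ with the following property. Let $r\geq2$ be a power of two, let $D=r^k$ with $k\geq2$ an integer, and let $2\leq d\leq cD$. Then $\mathbb C^d$ has a spectrally exact family of $(D+1)D/r$ positive semidefinite matrices of rank at most $r$ with sum $I$.*

For $d=\lfloor cD\rfloor$ large, both bounds are of order $d^2/r$. By Theorem 1.1, the saving stops when $r$ reaches order $\sqrt d$.

Below, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_2$ is the Hilbert–Schmidt norm.

**Theorem 1.3.** *For $0<\eta<1$ and $d\geq2$ there is a spectrally exact family with $m\leq C(\eta)d^{3/2}$ such that, for all $x,z\in\mathbb C^d$,*

$$(1-\eta)\|xx^*-zz^*\|_2^2\leq\|\mathcal M_A(x)-\mathcal M_A(z)\|^2\leq(1+\eta)\|xx^*-zz^*\|_2^2 .$$

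*For arbitrary $y\in\mathbb R^m$, let $\mu$ be the largest eigenvalue of $\sum_jy_jA_j$, and let $\hat x$ be $\max(\mu,0)^{1/2}$ times a corresponding unit eigenvector. Then $\hat x$ is a global minimizer of $z\mapsto\|\mathcal M_A(z)-y\|$, and for every $x$,*

$$\|\hat x\hat x^*-xx^*\|_2\leq 2(1-\eta)^{-1/2}\,\|y-\mathcal M_A(x)\| .$$

**Theorem 1.4.** *Let $0<\varepsilon\leq1$ and $\kappa\geq1$. Suppose that*

$$\|xx^*-zz^*\|_2\leq\|\mathcal M_A(x)-\mathcal M_A(z)\|\leq\kappa\|xx^*-zz^*\|_2$$

*for all unit vectors $x,z$. Suppose also that every unit $x$ is within distance $\varepsilon$ of a unit eigenvector of $Y_A(x)$. Then, with an absolute $c>0$,*

$$m\geq c\,\kappa^{-3}\min\{d^{3/2},\ d\,\varepsilon^{-3/2}\}.$$

The lower bounds concern complex signals and the decoder defined above. They do not cover nonlinear preprocessing of the intensities, and other decoders can work with $O(d)$ measurements [5].

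## 2 The sphere criterion

Call $A$ *spherical of radius $R>0$* if $\|\mathcal M_A(x)\|=R\|x\|^2$ for all $x$. For a quantum measurement, this says that all pure states have the same collision probability. The *multiplicity* of $A$ is the largest dimension of a top eigenspace of $Y_A(x)$ with $x\neq0$.

**Lemma 2.1 (Sphere criterion).** *A nonzero family is spherical if and only if every $x\neq0$ is an eigenvector of $Y_A(x)$. In that case, for unit $x$, the unit vectors in the top eigenspace of $Y_A(x)$ are exactly the unit $z$ with $\mathcal M_A(z)=\mathcal M_A(x)$. Consequently, $A$ is spectrally exact if and only if it is spherical and performs phase retrieval.*

*Proof.* The function $q(x)=\|\mathcal M_A(x)\|^2$ has derivative

$$dq_x(v)=4\operatorname{Re}\big(v^*Y_A(x)x\big).\tag{2.1}$$

It is therefore constant on the unit sphere exactly when $Y_A(x)x\in\mathbb Rx$ for all $x$. If the constant is $R^2$, then for unit $x,z$,

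$$z^*Y_A(x)z=\mathcal M_A(x)\cdot\mathcal M_A(z)=R^2-\tfrac12\|\mathcal M_A(x)-\mathcal M_A(z)\|^2 .$$

This identifies the top eigenspace. The last assertion follows because the measurements of a spherical family determine $\|x\|$. $\square$

If $V:\mathbb C^d\to\mathbb C^D$ is an isometry and $A$ is a family on $\mathbb C^D$, the *compression* $(V^*A_jV)$ has intensity map $\mathcal M_A\circ V$. So sphericity and spectral exactness pass to compressions, and $m_{\rm sp}$ is nondecreasing.

Define linear operators on $M_d(\mathbb C)$ by

$$\mathcal N_A(X)=\sum_j\operatorname{tr}(A_jX)A_j,\qquad\Phi_A(X)=\sum_jA_jXA_j,\qquad\Omega(X)=\operatorname{tr}(X)I .$$

All three are self-adjoint for the Hilbert–Schmidt inner product. The operator $\mathcal N_A$ is positive semidefinite, has rank at most $m$, and has trace $\sum_j\|A_j\|_2^2$. Since the operator $X\mapsto KXK^*$ has trace $|\operatorname{tr}K|^2$,

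$$\operatorname{tr}\Phi_A^3=\sum_{i,j,k}|\operatorname{tr}(A_iA_jA_k)|^2\geq0.\tag{2.2}$$

**Lemma 2.2.** *The family $A$ is spherical of radius one if and only if*

$$\Phi_A+\mathcal N_A=\mathrm{id}+\Omega.\tag{2.3}$$

*Proof.* Let $T(u,v,w,z)$ be conjugate-linear and symmetric in $u,v$, and linear and symmetric in $w,z$. Take independent uniform phases $\zeta_1,\dots,\zeta_4$. Expansion gives

$$T(u,v,w,z)=\tfrac14\,\mathbb E\big[\zeta_1\zeta_2\bar\zeta_3\bar\zeta_4\,T(x,x,x,x)\big],\qquad x=\zeta_1u+\zeta_2v+\zeta_3w+\zeta_4z.\tag{2.4}$$

So $T$ is determined by its diagonal. The forms

$$u^*(\Phi_A+\mathcal N_A)(zv^*)w=\sum_j\big[(u^*A_jz)(v^*A_jw)+(v^*A_jz)(u^*A_jw)\big],$$

$$u^*(\mathrm{id}+\Omega)(zv^*)w=(u^*z)(v^*w)+(v^*z)(u^*w)$$

are of this kind. Their diagonals are $2\|\mathcal M_A(x)\|^2$ and $2\|x\|^4$. $\square$

We will also use the standard average over the unit sphere

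$$\mathbb E\,(x^*Bx)^2=\frac{\|B\|_2^2}{d(d+1)}\qquad(B\text{ Hermitian and traceless}).\tag{2.5}$$

## 3 Parseval normalization

Call a family $F$ *centered* if it is spherical of radius one and every $F_j$ is traceless. Applying (2.3) to $I$ then gives the Parseval identity

$$\sum_jF_j^2=(d+1)I.\tag{3.1}$$

As in [14], we reach a Parseval identity by a change of variables. Here the change of variables is found by a minimization of the kind used in Gurvits's operator scaling [10].

**Lemma 3.1 (Parseval normalization).** *Let $A$ be spherical of radius one, with multiplicity $k<d/2$. There is a positive definite matrix $T$ with the following property. Put*

$$A_j'=TA_jT,\qquad\gamma_j=\frac{\operatorname{tr}A_j'}{d},\qquad B_j=A_j'-\gamma_jI .$$

*Then $\tau^2=1-\|\gamma\|^2$ is positive, and for every unit $x$ the vector $b=\mathcal M_B(x)$ satisfies*

$$b^{\mathsf T}(I-\gamma\gamma^{\mathsf T})\,b=\tau^2.\tag{3.2}$$

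*In particular, $\mathbb C^d$ has a centered family with $m$ members.*

*Proof.* For positive definite $\rho$ put

$$f(\rho)=(\operatorname{tr}\rho)^2-\sum_j(\operatorname{tr}A_j\rho)^2 .$$

Write $\rho=\sum_it_ie_ie_i^*$ with $e_i$ orthonormal and $t_1\geq\dots\geq t_d$. Sphericity gives

$$f(\rho)=\sum_{i<l}t_it_l\,\|\mathcal M_A(e_i)-\mathcal M_A(e_l)\|^2 .$$

By Lemma 2.1, no $k+1$ orthonormal vectors have identical measurements. By compactness, the sum $\sum_{l=2}^{k+1}\|\mathcal M_A(e_1)-\mathcal M_A(e_l)\|^2$ is at least some $\delta>0$ independent of the $e_i$. Hence $f(\rho)\geq\delta t_1t_{k+1}$.

If $\det\rho=1$, then $t_1^kt_{k+1}^{d-k}\geq1$, so

$$(t_1t_{k+1})^{d-k}\geq t_1^{\,d-2k}.$$

Since $d>2k$, the sublevel sets of $f$ on $\{\det\rho=1\}$ are compact. Thus $f$ has a positive minimum there. At a minimizer, the Lagrange condition is

$$(\operatorname{tr}\rho)I-\sum_j\operatorname{tr}(A_j\rho)A_j=\frac{f(\rho)}d\,\rho^{-1}.\tag{3.3}$$

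The multiplier is found by pairing both sides with $\rho$.

Equation (3.3) is preserved when $\rho$ is rescaled, so arrange $\operatorname{tr}\rho=1$ and set $T=(d\rho)^{1/2}$. Then $\gamma_j=\operatorname{tr}(A_j\rho)$ and $\tau^2=f(\rho)>0$. Multiplying (3.3) by $T$ on both sides gives

$$T^2=\tau^2I+\sum_j\gamma_jA_j'=I+\sum_j\gamma_jB_j .$$

For unit $x$, the equation $\|\mathcal M_A(Tx)\|^2=\|Tx\|^4$ now reads $\|\gamma+b\|^2=(1+\gamma\cdot b)^2$. This is (3.2).

Finally, let $L=\tau^{-1}(I-\gamma\gamma^{\mathsf T})^{1/2}$. The matrices $F_i=\sum_jL_{ij}B_j$ form a centered family. $\square$

## 4 The third-moment obstruction

The next argument is a matrix analogue of counting triangles to constrain the eigenvalues of a graph. See [3] for a closely related use of that classical device.

**Proposition 4.1.** *A spherical family of multiplicity less than $d/2$ has*

$$m\geq(d+1)\left(\sqrt{d+\tfrac94}-\tfrac32\right).$$

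*If all its members have rank at most $r$, then also $m\geq(d+1)(d/r-2)$.*

*Proof.* Rescale to radius one, and let $F$ be the centered family from Lemma 3.1. Let $\lambda_1,\dots,\lambda_{d^2-1}\geq0$ be the eigenvalues of $\mathcal N_F$ on the traceless matrices. At most $m$ are nonzero, and $\sum\lambda_i=d(d+1)$ by (3.1).

By (2.3), the eigenvalues of $\Phi_F$ are $d+1$ and the numbers $1-\lambda_i$. So (2.2) gives

$$0\leq(d+1)^3+\sum_i(1-\lambda_i)^3=d^2(d+1)+3\sum_i\lambda_i^2-\sum_i\lambda_i^3.\tag{4.1}$$

Put $\ell=\sum\lambda_i^2/\sum\lambda_i$. Two applications of Cauchy–Schwarz give

$$\sum_i\lambda_i^3\geq\ell^2\sum_i\lambda_i,\qquad\ell\geq\frac{d(d+1)}m .$$

Dividing (4.1) by $d(d+1)$ yields $\ell^2-3\ell\leq d$. Hence $\ell\leq\frac32+\sqrt{d+9/4}$, which gives the first bound.

For the second bound we may assume $r<d/2$. Use the notation of Lemma 3.1 and put $a_j=\|A_j'\|$. Since $A_j'$ has rank at most $r$,

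$$|\gamma_j|\leq ra_j/d,\qquad\|B_j\|_2^2\leq ra_j^2 .$$

The inverse of $I-\gamma\gamma^{\mathsf T}$ is $I+\tau^{-2}\gamma\gamma^{\mathsf T}$. So (3.2) and Cauchy–Schwarz imply $b_j^2\leq\tau^2+\gamma_j^2$. Apply this at an eigenvector of $A_j'$ with eigenvalue $\pm a_j$:

$$a_j^2(1-2r/d)\leq(\pm a_j-\gamma_j)^2-\gamma_j^2\leq\tau^2 .$$

Averaging (3.2) over the sphere and using (2.5), we obtain

$$\tau^2\leq\mathbb E\|b\|^2\leq\frac{r\sum_ja_j^2}{d(d+1)}\leq\frac{mr\,\tau^2}{(d+1)(d-2r)} .$$

Cancel $\tau^2$. $\square$

A spectrally exact family has multiplicity one. Proposition 4.1 therefore proves the lower bounds in Theorems 1.1 and 1.2.

*Proof of Theorem 1.4.* The letter $C$ denotes absolute constants. The lower Lipschitz bound makes $\mathcal M_A$ an immersion of $\mathbb{CP}^{d-1}$, so $m\geq2d-2$. This settles the case $\varepsilon>1/(8\pi)$. Assume from now on that $\varepsilon\leq1/(8\pi)$.

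Put $\gamma_j=\operatorname{tr}A_j/d$, $B_j=A_j-\gamma_jI$ and $b=\mathcal M_B$. On the unit sphere, $b$ is $\mathcal M_A$ minus its mean. The upper Lipschitz bound gives $\|b(x)\|\leq\sqrt2\kappa$, and hence

$$\Big\|\sum_jt_jB_j\Big\|\leq\sqrt2\kappa\|t\|\qquad(t\in\mathbb R^m).$$

Square the lower Lipschitz bound and average over independent $x,z$. This gives $\beta:=\mathbb E\|b\|^2\geq1-1/d$. By (2.5),

$$\operatorname{tr}\mathcal N_B\geq d^2-1.\tag{4.2}$$

We first show that $A$ is nearly spherical. Let $H=\sum_j\gamma_jB_j$ and $K=\|H\|+2\kappa^2$. For unit $x$, the matrix $Y_A(x)$ differs by a real multiple of $I$ from $H+\sum_jb_j(x)B_j$, which has norm at most $K$. The eigenvector hypothesis therefore places $Y_A(x)x$ within $2K\varepsilon$ of $\mathbb Rx$. By (2.1), the oscillation on the sphere of

$$q(x)=\|\gamma\|^2+2x^*Hx+\|b(x)\|^2$$

is at most $8\pi K\varepsilon$. Since $H$ is traceless, $x^*Hx$ has oscillation at least $\|H\|$. Thus $2\|H\|\leq K+2\kappa^2$, which gives $\|H\|\leq4\kappa^2$. The quartic form

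$$e(x)=\|b(x)\|^2+2\|x\|^2x^*Hx-\beta\|x\|^4$$

equals $q-\mathbb Eq$ on the sphere. Hence $|e(x)|\leq C\kappa^2\varepsilon\|x\|^4$.

Next we obtain an approximate form of (2.3). Define

$$\mathcal H(X)=HX+XH+\operatorname{tr}(HX)I+\operatorname{tr}(X)H,$$

$$\Psi=\Phi_B+\mathcal N_B,\qquad\mathcal E=\Psi+\mathcal H-\beta(\mathrm{id}+\Omega).$$

The form $u^*\mathcal E(zv^*)w$ has the symmetries required in (2.4), and its diagonal is $2e(x)$. Therefore $\|\mathcal E(zv^*)\|\leq\delta:=C\kappa^2\varepsilon$ for unit $z,v$. In particular $\|\mathcal E(zv^*)\|_2\leq\sqrt d\,\delta$.

Write $\|\cdot\|_{S_p}$ for the Schatten norms of operators on $M_d(\mathbb C)$. Summing over matrix units gives $\|\mathcal E\|_{S_2}^2\leq d^3\delta^2$. A singular value decomposition of the argument gives $\|\mathcal E\|_{S_\infty}\leq d\delta$. Thus $\|\mathcal E\|_{S_3}\leq d^{4/3}\delta$.

The identity and the map $X\mapsto HX+XH$ have $S_3$-norms at most $d^{2/3}$ and $2\|H\|d^{2/3}$. The operator $\Omega$ has rank one and norm $d$. Each of the other two terms of $\mathcal H$ has rank at most one and norm at most $d\|H\|$. Since $\beta\leq2\kappa^2$,

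$$\|\Psi\|_{S_3}\leq C\kappa^2(d+d^{4/3}\varepsilon).\tag{4.3}$$

Finally, $\Phi_B\leq\Psi$. By eigenvalue monotonicity, the cubes of the positive eigenvalues of $\Phi_B$ sum to at most $\|\Psi\|_{S_3}^3$. By (2.2), the same bound holds for the absolute cubes of its negative eigenvalues. Hence

$$\|\mathcal N_B\|_{S_3}\leq\|\Psi\|_{S_3}+\|\Phi_B\|_{S_3}\leq3\|\Psi\|_{S_3}.$$

Hölder's inequality, (4.2) and (4.3) now give

$$d^2-1\leq m^{2/3}\|\mathcal N_B\|_{S_3}\leq Cm^{2/3}\kappa^2(d+d^{4/3}\varepsilon).$$

This is the asserted bound. $\square$

## 5 Matching families from finite geometry

### Pauli families

Let $E$ be an $\mathbb F_2$-vector space of order $D^2$ with a nondegenerate alternating form $[\cdot,\cdot]$. A symplectic basis labels the tensor products of Pauli matrices on $\mathbb C^D$ as $W_u$, $u\in E$. These are Hermitian unitaries. They satisfy $W_0=I$ and

$$W_uW_v=(-1)^{[u,v]}W_vW_u\in\mathbb CW_{u+v},\qquad\operatorname{tr}(W_uW_v)=D\,\delta_{uv}.$$

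Moreover $W_u^{\mathsf T}=(-1)^{Q_0(u)}W_u$, where $Q_0$ is a quadratic form with polar form $[\cdot,\cdot]$.

**Lemma 5.1.** *Let $S\subset E\setminus\{0\}$ and $h>0$ satisfy*

$$|S|=(D+1)h,\qquad\sum_{u\in S}(-1)^{[u,v]}=h-D\,\mathbf 1_S(v)\quad(v\neq0).\tag{5.1}$$

*Then $F=(h^{-1/2}W_u)_{u\in S}$ is centered.*

*Proof.* We have $\Phi_F(I)=(D+1)I$ and $\mathcal N_F(I)=0$. For $v\neq0$,

$$\Phi_F(W_v)=\Big(1-\frac Dh\mathbf 1_S(v)\Big)W_v,\qquad\mathcal N_F(W_v)=\frac Dh\mathbf 1_S(v)W_v .$$

So (2.3) holds on a basis. $\square$

The sets we use are classical two-weight sets; see Calderbank and Kantor [6]. The first is an elliptic quadric. Its projections group the vectors of a complete set of mutually unbiased bases [19] into blocks.

**Lemma 5.2.** *Let $r\geq2$ be a power of two, $D=r^k$ with $k\geq2$, and $h=D/r-1$. There is a set $S$ satisfying (5.1). There is also a family $\Pi$ of $(D+1)D/r$ orthogonal projections of rank $r$, with sum $(D+1)I$, such that*

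$$Y_\Pi(x)=\frac rD\Big((D+1)\|x\|^2I+h\,Y_F(x)\Big).\tag{5.2}$$

*Proof.* Take $E=\mathbb F_{D^2}$. The norm $N(u)=u^{D+1}$ and its polar form $\omega(u,v)=uv^D+u^Dv$ take values in $\mathbb F_D$. Put

$$[u,v]=\operatorname{Tr}_{\mathbb F_D/\mathbb F_2}\omega(u,v),\qquad\chi(t)=(-1)^{\operatorname{Tr}_{\mathbb F_D/\mathbb F_2}t},$$

$$S=\{u\neq0:\operatorname{Tr}_{\mathbb F_D/\mathbb F_r}N(u)=0\}.$$

The indicator of $S\cup\{0\}$ is $r^{-1}\sum_{a\in\mathbb F_r}\chi(aN(u))$. Each nonzero value of $N$ is taken $D+1$ times, so $\sum_u\chi(aN(u))=-D$ for $a\neq0$. Also,

$$aN(u)+\omega(u,v)=aN(u+v/a)+N(v)/a .$$

For $v\neq0$ the term $a=0$ contributes nothing, and therefore

$$\sum_{u\in S\cup\{0\}}(-1)^{[u,v]}=-\frac Dr\sum_{a\in\mathbb F_r^\times}\chi(N(v)/a)=\frac Dr-D\,\mathbf 1_S(v).$$

This is the second condition in (5.1).

There are $D+1$ one-dimensional $\mathbb F_D$-subspaces $\mathbb F_Du_0$ of $E$. On each of them, the map $tu_0\mapsto\operatorname{Tr}_{\mathbb F_D/\mathbb F_r}(t^2N(u_0))$ is additive and onto $\mathbb F_r$. Its kernel $L$ is a subgroup of order $D/r$ on which $[\cdot,\cdot]$ vanishes. The sets $L\setminus\{0\}$ partition $S$, which gives the first condition.

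For each $L$, the matrices $W_u$, $u\in L$, span a commutative $*$-algebra of dimension $D/r$. Let $P$ be one of its $D/r$ minimal projections. Then $W_uP=\pm P$, and expansion in the $W_u$ gives

$$\operatorname{rank}P=\|P\|_2^2=\frac{|L|}{D}(\operatorname{rank}P)^2 .$$

So $P$ has rank $r$. The orthogonal projection onto this algebra can be written in two bases:

$$\frac1r\sum_P\operatorname{tr}(PX)P=\frac1D\sum_{u\in L}\operatorname{tr}(W_uX)W_u .$$

Let $\Pi$ consist of all these minimal projections. Taking $X=xx^*$ and summing over $L$ proves (5.2). $\square$

These families are spherical but need not perform phase retrieval. We obtain injectivity by passing to a subspace.

### Stable compressions

The following is the net argument from Milman's proof of Dvoretzky's theorem. We use concentration on the unitary group [15]: if $g:U(D)\to\mathbb R$ is $L$-Lipschitz for $\|\cdot\|_2$, then under Haar measure

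$$\mathbb P(|g-\mathbb Eg|\geq t)\leq2e^{-c_0Dt^2/L^2}$$

with an absolute $c_0>0$.

**Lemma 5.3.** *For $0<\eta<1$ there is $c(\eta)>0$ with the following property. If $F$ is centered on $\mathbb C^D$ and $2\leq d\leq c(\eta)D$, then some compression $A$ of $F$ to $\mathbb C^d$ satisfies, for all $x$,*

$$Y_A(x)=xx^*+\Delta(x),\qquad\Delta(x)x=0,\qquad\|\Delta(x)\|\leq\eta\|x\|^2.\tag{5.3}$$

*In particular, $A$ is spectrally exact.*

*Proof.* Sphericity implies

$$\Big\|\sum_jt_jF_j\Big\|=\max_{\|x\|=1}|t\cdot\mathcal M_F(x)|\leq\|t\|\qquad(t\in\mathbb R^m).\tag{5.4}$$

So $\mathcal M_F$ is 2-Lipschitz on the unit sphere. The function $g(x,z)=z^*Y_F(x)z=\mathcal M_F(x)\cdot\mathcal M_F(z)$ is then 2-Lipschitz in each unit vector.

Fix orthonormal $x,z\in\mathbb C^d\subset\mathbb C^D$. The function $V\mapsto g(Vx,Vz)$ on $U(D)$ is 4-Lipschitz. Its mean is $-1/(D-1)$, because $Y_F(Vx)$ is traceless and fixes $Vx$.

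For the norm $\max(\|x\|,\|z\|)$, the set of orthonormal pairs in $\mathbb C^d$ has an $\eta/16$-net of size at most $(1+32/\eta)^{4d}$. Choose $c(\eta)$ so small that $2\leq d\leq c(\eta)D$ implies

$$\frac1{D-1}\leq\frac\eta4,\qquad2(1+32/\eta)^{4d}e^{-c_0D\eta^2/64}<1 .$$

A union bound gives a $V$ with $|g(Vx,Vz)|\leq3\eta/4$ on the net. Hence $|g(Vx,Vz)|\leq\eta$ for all orthonormal pairs in $\mathbb C^d$.

Compress along $V|_{\mathbb C^d}$. The resulting family is spherical of radius one, so $Y_A(x)x=\|x\|^2x$. The bound on $g$ controls $Y_A(x)$ on $x^\perp$, and (5.3) follows. $\square$

*Proof of the construction in Theorem 1.2.* Apply Lemma 5.3 with $\eta=1/2$ to the family $F$ of Lemma 5.2. Compress $\Pi$ to the same subspace and divide by $D+1$. The resulting matrices are positive semidefinite, have rank at most $r$, and sum to $I$. They are spectrally exact by (5.2). $\square$

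*Proof of Theorem 1.3.* Let $D\geq4$ be the least power of four with $d\leq c(\eta)D$. Lemma 5.2 with $k=2$ gives a centered family with $(D+1)(\sqrt D-1)\leq D^{3/2}$ members. Let $A$ be its compression from Lemma 5.3. By (5.3),

$$\|\mathcal M_A(x)-\mathcal M_A(z)\|^2=\|xx^*-zz^*\|_2^2-2z^*\Delta(x)z,$$

and

$$2|z^*\Delta(x)z|\leq2\eta\big(\|x\|^2\|z\|^2-|x^*z|^2\big)\leq\eta\|xx^*-zz^*\|_2^2 .$$

This proves the two-sided estimate.

For any $y$, sphericity gives

$$\|\mathcal M_A(z)-y\|^2=\|z\|^4-2z^*\Big(\sum_jy_jA_j\Big)z+\|y\|^2 .$$

Minimizing first over the direction of $z$ and then over its length shows that $\hat x$ is a global minimizer. Hence $\|\mathcal M_A(\hat x)-\mathcal M_A(x)\|\leq2\|y-\mathcal M_A(x)\|$, and the error bound follows. $\square$

### The sharp constant

Lemma 5.3 discards a fixed proportion of the dimensions. To attain the constant in Proposition 4.1, we need a family from which only $o(D)$ dimensions must be removed.

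Let $s\geq8$ be an odd power of two. Let $\omega$ be a nondegenerate alternating form on $E=\mathbb F_s^4$. The Suzuki–Tits ovoid is a set $\mathcal O$ of $s^2+1$ points of $\mathbb P(E)$. We use two published facts about it.

- **(O1)** Every totally isotropic projective line contains exactly one point of $\mathcal O$ (Tits [18]).
- **(O2)** Every elliptic quadric with polar form $\omega$ meets $\mathcal O$ in $s+1\pm\sqrt{2s}$ points (Bagchi and Sastry [2]).

Put $D=s^2$, $h=s-1$ and $[u,v]=\operatorname{Tr}\omega(u,v)$, where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. Let $S$ be the set of nonzero vectors representing points of $\mathcal O$.

**Lemma 5.4.** *The family $F=(h^{-1/2}W_u)_{u\in S}$ is centered, and for every $X\in M_D(\mathbb C)$,*

$$\Big\|\sum_{u\in S}F_uXF_u^{\mathsf T}\Big\|_2\leq2\sqrt s\,\|X\|_2.\tag{5.5}$$

*Proof.* Clearly $|S|=(D+1)h$. For $v\neq0$, the plane $v^\perp$ is the union of the $s+1$ totally isotropic lines through $[v]$. By (O1), it meets $\mathcal O$ in one point if $v\in S$, and in $s+1$ points otherwise. Thus

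$$\sum_{u\in S}(-1)^{[u,v]}=s\,|\mathcal O\cap v^\perp|-(s^2+1)=h-D\,\mathbf 1_S(v),$$

and Lemma 5.1 applies.

The operator in (5.5) is diagonal in the orthogonal basis $W_v$, with eigenvalues

$$p_v=\frac1h\sum_{u\in S}(-1)^{Q_0(u)+[u,v]} .$$

Fix an $\mathbb F_s$-quadratic form $Q_1$ with polar form $\omega$. The exponent above differs from $\operatorname{Tr}Q_1(u)$ by an $\mathbb F_2$-linear function. That function equals $\operatorname{Tr}\ell(u)=\operatorname{Tr}(\ell(u)^2)$ for some $\mathbb F_s$-linear $\ell$. So the exponent is $\operatorname{Tr}Q(u)$, where $Q=Q_1+\ell^2$ again has polar form $\omega$.

Let $n_Q$ be the number of points of $\mathcal O$ on the quadric $Q=0$. Summing over the scalar multiples of each point gives

$$p_v=\frac{s\,n_Q-(s^2+1)}{s-1}=1+\frac{s}{s-1}(n_Q-s-1).$$

If $Q$ is hyperbolic, its quadric is a disjoint union of $s+1$ totally isotropic lines, so $n_Q=s+1$ by (O1). If $Q$ is elliptic, use (O2). In both cases $|p_v|\leq1+\frac87\sqrt{2s}\leq2\sqrt s$. $\square$

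**Lemma 5.5.** *If $s\geq32$, this family has a spectrally exact compression to dimension $s^2-10s$.*

*Proof.* Consider the complex algebraic set

$$Z=\{(v,\xi)\in(\mathbb C^D\setminus\{0\})^2:\ \xi^{\mathsf T}F_uv=0\text{ for all }u\in S\}.$$

We claim that $\dim Z\leq10s$. It suffices to bound by $10s$ the dimension of the kernel of the Jacobian at each point of $Z$. By scaling, take $v$ and $w=\bar\xi$ to be unit vectors. The Jacobian is

$$J(\alpha,\beta)=\big(w^*F_u\alpha+\beta^{\mathsf T}F_uv\big)_{u\in S},$$

and its Gram matrix is

$$J^*J=\begin{pmatrix}\Phi_F(ww^*)&K\\ K^*&\overline{\Phi_F(vv^*)}\end{pmatrix},\qquad K=\sum_uF_u\,wv^{\mathsf T}F_u^{\mathsf T}.$$

By (2.3), $\Phi_F(ww^*)-I=ww^*-Y_F(w)$. The $F_u$ are orthogonal with $\|F_u\|_2^2=D/h$, so $\|Y_F(w)\|_2^2=D/h$. Since $w^*Y_F(w)w=1$,

$$\|\Phi_F(ww^*)-I\|_2^2=\frac Dh-1=s+\frac1{s-1}.$$

The same holds for $v$, and (5.5) gives $\|K\|_2^2\leq4s$. Therefore

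$$\|J^*J-I\|_2^2\leq10s+\frac2{s-1}<10s+1 .$$

On $\ker J$, the matrix $J^*J-I$ has eigenvalue $-1$. Hence $\dim\ker J\leq10s$, which proves the claim.

The Zariski closure of the first projection of $Z$ is a cone of dimension at most $10s$. A generic linear subspace $U\subset\mathbb C^D$ of codimension $10s$ contains none of its nonzero points.

Let $x\in U$ be a unit vector, and suppose that the top eigenspace of $Y_F(x)$ contains a unit $w\perp x$. By Lemma 2.1, each form $z^*F_uz$ is constant on the unit sphere of that eigenspace. So $F_u$ compresses to a scalar there, and $w^*F_ux=0$ for all $u$. This puts $(x,\bar w)$ in $Z$, contrary to the choice of $U$. Thus the compression to $U$ is spectrally exact. $\square$

*Proof of the upper bounds in Theorem 1.1.* For every odd power of two $s\geq32$, Lemma 5.5 gives

$$m_{\rm sp}(s^2-10s)\leq(s^2+1)(s-1)<s^3 .$$

If $d=s^2-10s$, then $s=5+\sqrt{d+25}\leq\sqrt d+10$.

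For general $d$, take the least odd power of two $s\geq5+\sqrt{d+25}$. Then $s\geq32$, $s^2-10s\geq d$ and $s\leq4(\sqrt d+10)$. Monotonicity of $m_{\rm sp}$ completes the proof. $\square$

## 6 Application to highly entangled matrix subspaces

The Pauli families of Section 5 are explicit before compression, and (5.4) forces every nonzero matrix in their span to be far from rank one. We record a consequence.

For a quantum channel $\Lambda$ and $p>1$, let $S_p^{\min}(\Lambda)$ be the minimum over input states $\rho$ of $(1-p)^{-1}\log_2\operatorname{tr}\Lambda(\rho)^p$, with the limiting definition at $p=\infty$. Hayden and Winter [11] showed with random subspaces that this quantity can be far from additive. Grudka, Horodecki and Pankowski [9] gave explicit violations for $p>2$ using the antisymmetric subspace, whose minimum output entropy is one bit. The violations below are explicit and unbounded. The two-copy input in the proof is that of [11].

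**Corollary 6.1.** *Let $r\geq2$ be a power of two, let $D=r^2$, and take $S$ from Lemma 5.2. The space $\mathcal W=\operatorname{span}_{\mathbb C}\{W_u:u\in S\}$ has dimension $(r^2+1)(r-1)$, and*

$$\|X\|^2\leq\frac2r\|X\|_2^2\qquad(X\in\mathcal W).$$

*Regard $\mathcal W$ as a subspace of $\mathbb C^D\otimes\mathbb C^D$, and let $\Lambda$ be the partial trace on states supported in $\mathcal W$. Then, for $2<p<\infty$,*

$$2S_p^{\min}(\Lambda)-S_p^{\min}(\Lambda\otimes\Lambda)\geq\frac{p-2}{p-1}\log_2r-4 .$$

*Moreover $S_\infty^{\min}(\Lambda)\geq\log_2r-1$, while $S_\infty^{\min}(\Lambda\otimes\Lambda)\leq\log_2r+1$.*

*Proof.* Write $X=\sum_ut_uF_u$ with complex $t$. Applying (5.4) to the real and imaginary parts of $t$ gives $\|X\|^2\leq2\|t\|^2$. Also $\|X\|_2^2=(D/h)\|t\|^2\geq r\|t\|^2$. This proves the first inequality.

A unit input $X$ has output $XX^*$. By convexity, every output of $\Lambda$ therefore has norm at most $2/r$. Hence $S_p^{\min}(\Lambda)\geq\log_2r-1$ for $1<p\leq\infty$.

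Each $W_u$ is real or purely imaginary. So $\mathcal W$ has an orthonormal basis $X_1,\dots,X_n$ of real matrices, where $n=|S|$. Use the input $G=n^{-1/2}\sum_iX_i\otimes X_i$, whose output under $\Lambda\otimes\Lambda$ is $GG^*$. For $\varphi=D^{-1/2}\sum_ae_a\otimes e_a$,

$$\varphi^*G\varphi=\frac1{D\sqrt n}\sum_i\operatorname{tr}(X_i^{\mathsf T}X_i)=\frac{\sqrt n}D .$$

Thus $GG^*$ has an eigenvalue at least $n/D^2\geq1/(2r)$. Consequently

$$S_p^{\min}(\Lambda\otimes\Lambda)\leq\frac p{p-1}(\log_2r+1),$$

where the prefactor is $1$ at $p=\infty$. The stated inequalities follow. $\square$

## Research-process disclosure

An AI system developed and wrote this paper, starting from [14]. No result of [14] is used in the proofs, and no step depends on machine computation. Facts (O1) and (O2) are needed only for the explicit upper bounds in Theorem 1.1. The order $d^{3/2}$ follows independently from Proposition 4.1 and Theorem 1.3. No human specialist has reviewed the paper.
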